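# Lower Bounds for Block Coordinate Algorithms with Arbitrary Block Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the rate of the Randomized Newton Method with determinantal sampling (Mutný, Dereziński and Krause, 2020) can be improved by choosing the blocks in any other way: greedily, cyclically, or with knowledge of the solution. For every spectrum $\lambda_1\ge\dots\ge\lambda_d>0$ and every $k$ with $\lambda_k>\lambda_d$, we construct a quadratic with this spectrum and a starting point from which **every** sequence of $T$ blocks of size at most $k$ leaves relative error at least $\exp(-4kT/\Delta_k)$, where $\Delta_k=\sum_{i\ge k}(\lambda_i/\lambda_d-1)$. The bound holds for all $T$, and the constant 4 is optimal. Determinantal sampling with expected block size at most $2k-1$ achieves expected error $\exp(-kT/(\Delta_k+d))$, so the exponents agree up to a constant when $\Delta_k\ge d$. We also show that on each Stieltjes matrix, no selection rule gains more than a constant factor over the best fixed sampling from a worst-case start, unless that sampling already needs only a constant number of passes per digit. Without the sign condition, the gain can be of order $d$. The results concern the plain block update, without momentum or over-relaxation.

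## 1 INTRODUCTION

Consider the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is strongly convex and its curvature is bounded above by a fixed matrix $\mathbf M$. The Randomized Newton Method (RNM) of Qu et al. (2016) repeatedly picks a block of coordinates and minimizes the resulting quadratic upper bound over that block. Mutný et al. (2020) showed that if blocks are drawn from a determinantal point process (DPP), the rate is an explicit function of the eigenvalues of $\mathbf M$. They used this to recommend block sizes. Rodomanov and Kropotov (2020) analyzed the fixed-size version, and Dereziński and Yang (2024) gained a factor of $k$ in the bound by enlarging blocks of size $k$ by a constant factor.

Mutný et al. (2020, Appendix D) ask whether any other sampling can be made as slow as the DPP by a rotation of $\mathbf M$ that preserves the spectrum. Their answer is negative, but their counterexample selects all $d$ coordinates with probability $1/2$. We take up the question for blocks of bounded size. We look for a single rotation that is hard for all selection rules, including greedy and adaptive ones (Nutini et al., 2022; Gower et al., 2021).

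The existing lower bounds do not cover such rules. For independent, identically distributed blocks, the mean iterate satisfies a fixed linear recursion (Gower and Richtárik, 2015), which yields a slow starting point for each sampling (Tu et al., 2017, Proposition 3.3). The bound of Lee and Sidford (2013) assumes randomly drawn coordinates. Those of Sun and Ye (2021) and Yu and Diakonikolas (2026) concern the cyclic order. Nor is it enough to find a point where every block makes little progress, since an adaptive rule may steer the error toward a more favorable direction.

The closest precedent is classical. Kahan (1958) and Varga (1959) showed that on a Stieltjes matrix, no ordering of a Gauss–Seidel sweep converges more than twice as fast as the Jacobi method. A sweep visits each coordinate exactly once, so their argument can use the spectrum of one iteration matrix. We prove a bound of this kind for aperiodic sequences of overlapping blocks, and construct a hard Stieltjes matrix for each spectrum.

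### 1.1 Contributions

- We prove an inequality for Stieltjes matrices that turns a condition on individual blocks into a lower bound for every sequence of blocks and every accuracy (Theorem 1).
- For each spectrum and each $k$ with $\lambda_k>\lambda_d$, we give an explicit hard matrix (Theorem 2). On it, no rule with blocks of size at most $k$ beats the guarantee of a DPP of expected size at most $2k-1$ by more than a factor $4(1+d/\Delta_k)$.
- For each Stieltjes matrix on which the best sampling needs $W>4d$ coordinate updates per factor $e$ of accuracy, we find a start from which every rule needs at least $(\sqrt W-2\sqrt d)^2/4$ (Theorem 3).
- We show that the constant 4 is optimal in both bounds, and that Theorem 3 fails for general positive definite matrices. For exponential, polynomial and sparse spectra, in explicit ill-conditioned ranges, we match the DPP up to constants without enlarging the blocks.

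### 1.2 Notation

For $S\subseteq[d]$, let $\mathbf M_{SS}$ be the principal submatrix indexed by $S$, and let $(\mathbf M_S)^+$ be its inverse padded with zeros to size $d\times d$. We write $\|x\|_{\mathbf M}^2=x^\top\mathbf Mx$. The order $\preceq$ is the semidefinite one, while $\le$ is entrywise. A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative. For eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, put
$$\Delta_k=\sum_{i=k}^d\frac{\lambda_i-\lambda_d}{\lambda_d}.$$

## 2 ALGORITHM

**Assumption 1 (Smoothness and strong convexity).** There are $\mathbf M\succ0$ and $\kappa\in(0,1]$ such that for all $x,h$,
$$\tfrac\kappa2\|h\|_{\mathbf M}^2\le f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le\tfrac12\|h\|_{\mathbf M}^2 .$$

### 2.1 Block Newton update

Given blocks $S_1,S_2,\dots$, the method computes
$$x_t=x_{t-1}-(\mathbf M_{S_t})^+\nabla f(x_{t-1}).\tag{1}$$
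All our lower bounds use the function
$$f(x)=\tfrac\kappa2\|x\|_{\mathbf M}^2,\tag{2}$$
which satisfies Assumption 1 and has minimum value zero. For $\kappa=1$, update (1) is then block Gauss–Seidel.

### 2.2 Samplings and schedules

A *sampling* $\hat S$ is a random block, drawn independently at each iteration. Define
$$\sigma(\hat S)=\lambda_{\min}\big(\mathbf M^{1/2}\,\mathbb E[(\mathbf M_{\hat S})^+]\,\mathbf M^{1/2}\big).$$
Under Assumption 1, each iteration multiplies the expected suboptimality by at most $1-\kappa\sigma(\hat S)$ (Qu et al., 2016).

A *schedule* is any sequence of blocks $S_1,\dots,S_T$. Its number of coordinate updates is $N_T=\sum_t|S_t|$. Every run of a selection rule produces a schedule. A bound for all schedules therefore applies to every rule with probability one, whatever information or computing power the rule has.

## 3 DETERMINANTAL SAMPLING

The distribution $\mathrm{DPP}(\frac1\alpha\mathbf M)$ gives a block $S$ probability proportional to $\alpha^{-|S|}\det(\mathbf M_{SS})$.

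**Lemma 1 (Mutný et al., 2020).** *If $\hat S\sim\mathrm{DPP}(\frac1\alpha\mathbf M)$ with $\alpha>0$, then*
$$\sigma(\hat S)=\frac{\lambda_d}{\lambda_d+\alpha},\qquad \mathbb E|\hat S|=\sum_{i=1}^d\frac{\lambda_i}{\lambda_i+\alpha}.$$
*In particular, $\alpha=\sum_{i\ge k}\lambda_i$ gives $\mathbb E|\hat S|<k$.*

Another choice of $\alpha$ gives our benchmark. It is the random-size analogue of the guarantee of Dereziński and Yang (2024), and we do not claim it as new.

**Proposition 1 (Benchmark).** *For $1\le k<d$ and $\alpha=\lambda_d(\Delta_k+d-k)/k$,*
$$\sigma(\hat S)=\frac{k}{\Delta_k+d},\qquad\mathbb E|\hat S|\le2k-1.$$

Up to rounding, this sampling reaches expected relative error $\epsilon$ within
$$\frac{\Delta_k+d}{\kappa k}\log\frac1\epsilon\tag{3}$$
iterations, for every matrix with the given spectrum.

## 4 LOWER BOUNDS

All proofs are in the appendix. Throughout this section, $f$ is the function (2).

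### 4.1 New inequality for schedules

**Theorem 1.** *Let $\mathbf M$ be Stieltjes, and let $u\ge0$ be a nonzero vector with $g=\mathbf Mu\ge0$. Let $\mathbf D$ be diagonal, with $\mathbf D_{ii}=g_i/u_i$ if $u_i>0$ and $\mathbf D_{ii}=0$ otherwise. Put $\mathbf L=\mathbf M-\mathbf D$. Suppose that the blocks of a schedule satisfy*
$$\mathbf L_{S_tS_t}\succ0,\qquad g^\top(\mathbf L_{S_t})^+g\le\beta_t\|u\|_{\mathbf M}^2 .$$
*Then the iterates from $x_0=u$ satisfy*
$$f(x_T)\ge\exp\Big(-4\kappa\sum_{t=1}^T\beta_t\Big)f(x_0).$$

The hypothesis involves only the starting point, and no later iterate. To prove the theorem, we run the same schedule on the matrices $\mathbf L+s\mathbf D$. The quantity $g^\top x_T$ is log-convex in $s$, by the closure argument of Kingman (1961). Its value at $s=1$ is therefore controlled by its derivative at $s=0$, where the iterates do not move. An energy identity bounds that derivative.

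### 4.2 A hard matrix for each spectrum

**Theorem 2.** *Let $\lambda_1\ge\dots\ge\lambda_d>0$, and let $k$ satisfy $\lambda_k>\lambda_d$. There are a Stieltjes matrix $\mathbf M$ with exactly these eigenvalues and a point $x_0\ne0$ such that, for every $\kappa\in(0,1]$ and every schedule with blocks of size at most $k$,*
$$f(x_T)\ge\exp\Big(-\frac{4\kappa N_T}{\Delta_k}\Big)f(x_0).$$
*In particular, reaching relative error $\epsilon\in(0,1)$ takes at least*
$$\frac{\Delta_k}{4\kappa k}\log\frac1\epsilon\tag{4}$$
*iterations.*

The ratio of (3) to (4) is $4(1+d/\Delta_k)$. If $\Delta_k\ge d$, this is at most 8. If $\Delta_k<d$, the DPP already needs only $O(\kappa^{-1}\log(1/\epsilon))$ passes over the coordinates. The term $d$ in (3) cannot be added to (4) in general. For instance, when $\mathbf M=\mathbf I$ and $\kappa=1$, a single cyclic pass is exact.

The matrix is built in a basis of the type introduced by Soules (1983), which gives the sign pattern for any spectrum. The new ingredient is a choice of weights for which the tail sum $\Delta_k$ appears exactly (Lemma 2). Krieg and Vybíral (2023) proved a related tail-sum bound for quadrature. It loses constants and does not supply the sign pattern that Theorem 1 needs. When all eigenvalues but the last coincide, our matrix has the form $a\mathbf I-b\mathbf 1\mathbf 1^\top$ studied by Tu et al. (2017).

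For $k=\kappa=1$, the substitution $y=\mathbf M^{1/2}x$ turns (1) into the Kaczmarz method for $\mathbf A=\mathbf M^{1/2}$. This gives a converse to the rate of Strohmer and Vershynin (2009).

**Corollary 1.** *For any $d$ positive singular values, not all equal, there are a $d\times d$ matrix $\mathbf A$ with these singular values and a point $y_0\neq0$ such that the Kaczmarz iterates for $\mathbf Ay=0$ satisfy, for every sequence of rows,*
$$\|y_T\|^2\ge\exp\Big(-\frac{4T}{\|\mathbf A\|_F^2\|\mathbf A^{-1}\|^2-d}\Big)\|y_0\|^2 .$$

### 4.3 Every Stieltjes matrix

We next compare schedules with the best sampling on a given matrix. Call a family $\mathcal S$ of nonempty blocks *hereditary* if it contains all singletons and all nonempty subsets of its members. The main example is the family $\mathcal S_k$ of blocks of size at most $k$. Define
$$W=\min_{\hat S\text{ with values in }\mathcal S}\frac{\mathbb E|\hat S|}{\sigma(\hat S)}.$$
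Up to rounding, the best sampling reaches expected relative error $\epsilon$ within $\kappa^{-1}W\log(1/\epsilon)$ expected coordinate updates. Taking a trace shows that $W\ge d$.

**Theorem 3.** *Let $\mathbf M$ be Stieltjes, let $\mathcal S$ be hereditary, and suppose that $W>4d$. There is $x_0\ne0$ such that, for every $\kappa\in(0,1]$ and every schedule with blocks in $\mathcal S$,*
$$f(x_T)\ge\exp\Big(-\frac{4\kappa N_T}{(\sqrt W-2\sqrt d)^2}\Big)f(x_0).$$

From this start, the gain over the best sampling guarantee is at most $4(1-2\sqrt{d/W})^{-2}$, whatever the sizes and overlaps of the blocks. Regularized graph Laplacians are examples of Stieltjes matrices.

### 4.4 Sharpness

**Proposition 2 (The constant).** *Let $\kappa=1$, $d=2k$ and $\lambda_1=\dots=\lambda_{d-1}>\lambda_d$. For every matrix with this spectrum and every $x_0$, alternating between the two halves of $[d]$ gives*
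$$f(x_T)\le(1+2k/\Delta_k)^{-2(T-1)}f(x_0).$$
*Hence, for every $k$, the constant 4 cannot be lowered in Theorem 2, nor in Theorem 3 with $\mathcal S=\mathcal S_k$.*

**Proposition 3 (The sign condition).** *There is an absolute constant $c>0$ with the following property. For every even $d\ge4$, with $\kappa=1$ and $\mathcal S=\mathcal S_{d/2+1}$, some $\mathbf M\succ0$ has $W\ge d^2/8$, while choosing the block of greatest decrease gives $f(x_T)\le e^{-cN_T/d}f(x_0)$ for every $x_0$.*

In general, then, a lower bound for all samplings does not imply a comparable one for all schedules.

## 5 BLOCK SIZE AND SPECTRAL DECAY

Doubling the block size matters when the eigenvalues decay quickly. A second choice of weights handles this case.

**Proposition 4.** *For every spectrum and every $k$ with $\lambda_k>\lambda_d$, there are a Stieltjes matrix with this spectrum and a point $x_0\ne0$ such that, for the function (2), every schedule with blocks of size at most $k$ satisfies*
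$$f(x_T)\ge e^{-4\kappa T/H_k}f(x_0),\qquad H_k=\Big(\sum_{i=1}^k\frac{\lambda_d}{\lambda_i-\lambda_d}\Big)^{-1}.$$

We can now treat the three spectral models of Mutný et al. (2020) with the same $k$ in both bounds. Here $\lambda\ge0$ is the regularization parameter.

**Corollary 2.** *Consider the following cases.*

| Spectrum | Range | $\tau$ |
|---|---|---|
| $\lambda_i=\gamma^i+\lambda$, $0<\gamma<1$ | $k<d$ and $\gamma^k\ge d\lambda_d$ | $\gamma^k/\lambda_d$ |
| $\lambda_i=i^{-s}+\lambda$, $s>1$ | $4k\le d$ and $k^{1-s}\ge d\lambda_d$ | $k^{-s}/\lambda_d$ |
| $r<d$ eigenvalues equal to $\lambda_d+\mu$, the rest to $\lambda_d$ | $2k\le r$ and $r\mu\ge d\lambda_d$ | $r\mu/(k\lambda_d)$ |

*In each case, a DPP of expected size at most $k$ has $\sigma(\hat S)\ge c/\tau$ on every matrix with the spectrum. Conversely, for some such matrix and some start, every schedule with blocks of size at most $k$ needs at least $c\,\kappa^{-1}\tau\log(1/\epsilon)$ iterations to reach relative error $\epsilon$. The constant $c>0$ depends only on $\gamma$ or $s$.*

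Suppose that an iteration is charged $k^3$ operations. In the polynomial range, the worst-case effort is then of order $k^{3-s}(\kappa\lambda_d)^{-1}\log(1/\epsilon)$. Mutný et al. inferred from upper bounds that larger blocks start to pay off at $s=3$. In this range, no selection rule moves that threshold. The hard matrix may depend on $k$.

**Remark.** Section 4 of Mutný et al. (2020) states that the DPP rate at size $k$ exceeds the rate at size one by at least $1+\sum_{j<k}\lambda_j/\lambda_d$. This is too strong. For $\lambda_i=\gamma^i$ and $k=2$, it would give a rate of at least $1-\gamma$ for every $d$, whereas Proposition 4 limits every rule to $O_\gamma(\gamma^{d})$. In the range of Corollary 2, the worst-case speedup is of order $\gamma^{-k}$. Their conclusion that the speedup is exponential therefore stands.

## 6 CONCLUSION

Whenever $\Delta_k\ge d$, determinantal sampling is worst-case optimal for its spectrum among all block selection rules, up to a factor of two in block size and a constant in the rate. We have not removed the factor of two for general spectra, or found one matrix that is hard for all block sizes. Momentum and over-relaxation destroy the positivity that Theorem 1 uses, and are not covered.

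## A PROOFS

### A.1 The inequality for schedules

**Proof of Theorem 1.** Normalize so that $g^\top u=\|u\|_{\mathbf M}^2=1$.

If $u_i=0$, then $0\le g_i=\sum_{j\ne i}\mathbf M_{ij}u_j\le0$. So $g_i=0$, and $\mathbf M_{ij}=0$ whenever $u_j>0$. It follows that $\mathbf Du=g$ and $\mathbf Lu=0$, and that $\mathbf L$ is a direct sum over the support of $u$ and its complement. On the complement, $\mathbf L$ agrees with $\mathbf M$. On the support,
$$h^\top\mathbf Lh=\sum_{i<j}|\mathbf M_{ij}|\,u_iu_j\Big(\frac{h_i}{u_i}-\frac{h_j}{u_j}\Big)^2 .$$
Hence $\mathbf L\succeq0$. Write $B=\sum_t\beta_t$, and first let $\kappa=1$.

*Log-convexity.* For $s\ge0$, set $y_0(s)=u$. With $S=S_t$, let $y_t(s)$ agree with $y_{t-1}(s)$ outside $S$, and put
$$y_t(s)_S=(\mathbf L_{SS}+s\mathbf D_{SS})^{-1}(-\mathbf M_{S,S^c})\,y_{t-1}(s)_{S^c}.\tag{5}$$
Then $y_t(1)=x_t$ and $y_t(0)=u$. The function $\varphi(s)=g^\top y_T(s)$ is rational, has no pole in $[0,\infty)$, and satisfies $\varphi(0)=1$.

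Write $\mathbf L_{SS}+s\mathbf D_{SS}=\mathbf C(s)-\mathbf A$, where $\mathbf C(s)$ is the diagonal part and $\mathbf A\ge0$. The symmetric nonnegative matrix $\mathbf C(s)^{-1/2}\mathbf A\mathbf C(s)^{-1/2}$ has largest eigenvalue below one. By the Perron–Frobenius theorem, this eigenvalue is its spectral radius, so
$$(\mathbf C(s)-\mathbf A)^{-1}=\sum_{m\ge0}(\mathbf C(s)^{-1}\mathbf A)^m\mathbf C(s)^{-1}.$$
Substituting into (5) expresses $\varphi$ as a convergent sum of terms $c\prod_j(a_j+b_js)^{-1}$, with $c,a_j>0$ and $b_j\ge0$. Each term is log-convex, and by Hölder's inequality so is the sum. The tangent to $\log\varphi$ at zero gives
$$\varphi(1)\ge e^{\varphi'(0)}.\tag{6}$$

*The derivative.* Put $w_t=-y_t'(0)$ and $h_t=w_t-w_{t-1}$. Then $w_0=0$, and $h_t$ is supported on $S_t$. Differentiating $[(\mathbf L+s\mathbf D)y_t(s)]_{S_t}=0$ at zero gives $(\mathbf Lw_t)_{S_t}=g_{S_t}$. Therefore
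$$g^\top h_t=h_t^\top\mathbf Lw_t=\tfrac12\big(\|w_t\|_{\mathbf L}^2-\|w_{t-1}\|_{\mathbf L}^2+\|h_t\|_{\mathbf L}^2\big).$$
Let $a=g^\top w_T=-\varphi'(0)$. Summing over $t$ yields $\sum_t\|h_t\|_{\mathbf L}^2\le2a$.

The hypothesis and the Cauchy–Schwarz inequality give $g^\top h_t\le\sqrt{\beta_t}\,\|h_t\|_{\mathbf L}$. Summing and applying Cauchy–Schwarz again, we get $a\le\sqrt{2aB}$, so $a\le2B$. By (6), $g^\top x_T\ge e^{-2B}$.

*General $\kappa$.* One step multiplies the iterate by $(1-\kappa)\mathbf I+\kappa(\mathbf I-(\mathbf M_{S_t})^+\mathbf M)$. So $x_T$ is the mean of the final $\kappa=1$ iterate over the random subschedule that keeps each block independently with probability $\kappa$. Applying the previous bound to each subschedule, and then Jensen's inequality, gives $g^\top x_T\ge e^{-2\kappa B}$. Finally, $g^\top x_T=u^\top\mathbf Mx_T\le\|x_T\|_{\mathbf M}$. Squaring completes the proof. ∎

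### A.2 Prescribed spectrum

**Proof of Proposition 1.** We have $\lambda_d+\alpha=\lambda_d(\Delta_k+d)/k$, so Lemma 1 gives the value of $\sigma$. It also gives
$$\mathbb E|\hat S|\le k-1+\frac{\sum_{i\ge k}\lambda_i}{\lambda_d+\alpha}=k-1+k\,\frac{\Delta_k+d-k+1}{\Delta_k+d}\le2k-1.\qquad∎$$

We now describe the construction. Let $v\in\mathbb R^n$ be a unit vector with positive entries, and put $P_m=\sum_{i\le m}v_i^2$. Define symmetric matrices $\mathbf E_m$ by
$$x^\top\mathbf E_mx=\sum_{i\le m}x_i^2-\frac1{P_m}\Big(\sum_{i\le m}v_ix_i\Big)^2 .$$
Thus $\mathbf E_m$ is the orthogonal projection onto the vectors supported on $[m]$ and orthogonal to $v$. These projections are nested, have rank $m-1$, and have nonpositive off-diagonal entries.

For $a_1,\dots,a_{n-1}>0$ and $a_n=0$, put $c_m=a_{m-1}-a_m$ and
$$\mathbf K(a)=\sum_{m=1}^{n-1}a_m(\mathbf E_{m+1}-\mathbf E_m)=\sum_{m=2}^nc_m\mathbf E_m .$$
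The eigenvalues of $\mathbf K(a)$ are $a_1,\dots,a_{n-1},0$, and $v$ spans its kernel. If $a$ is nonincreasing, its off-diagonal entries are nonpositive.

**Lemma 2 (Weights).** *Let $1\le k<n$, let $a$ be nonincreasing, and put $R=\sum_{i=k}^{n-1}a_i$. One can choose $v$ so that every $x$ with at most $k$ nonzero entries satisfies*
$$x^\top\mathbf K(a)x\ge R\sum_iv_i^2x_i^2 .$$
*For $k=1$, equality holds, and $a$ need not be monotone.*

**Proof.** Let $R_m=\sum_{i=k}^{m-1}a_i$, so that $R_k=0$ and $R_n=R$. Take $v_1=\dots=v_k>0$ and
$$v_{m+1}^2=\frac{a_mP_m}{ka_m+R_m}\qquad(k\le m<n),$$
and rescale so that $P_n=1$. Then $v_{k+1}=v_1$. Since $P_{m+1}=P_m+v_{m+1}^2$ and $R_{m+1}=R_m+a_m$,
$$\frac{a_m}{v_{m+1}^2}=\frac{ka_m+R_m}{P_m}=\frac{ka_m+R_{m+1}}{P_{m+1}}.\tag{7}$$

If $x$ has at most $k$ nonzero entries, Cauchy–Schwarz gives
$$x^\top\mathbf E_mx\ge\sum_{i\le m}x_i^2\Big(1-\frac{kv_i^2}{P_m}\Big).$$
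Multiply by $c_m\ge0$, sum over $m>k$, and discard the nonnegative terms with $2\le m\le k$. This yields
$$x^\top\mathbf K(a)x\ge\sum_iv_i^2x_i^2\,b_{\max(i,k+1)},\qquad b_j=\frac{a_{j-1}}{v_j^2}-k\sum_{m=j}^n\frac{c_m}{P_m}.$$
By (7), for $k<j<n$,
$$b_j-b_{j+1}=\frac{ka_{j-1}+R_j}{P_j}-\frac{ka_j+R_j}{P_j}-\frac{kc_j}{P_j}=0.$$
Also $b_n=(ka_{n-1}+R)-ka_{n-1}=R$. So every $b_j$ equals $R$.

For $k=1$, no term is discarded and Cauchy–Schwarz is an equality, so the signs of the $c_m$ play no role. ∎

**Proof of Theorem 2.** Let $n-1\ge k$ be the number of eigenvalues larger than $\lambda_d$. Apply Lemma 2 with $a_i=\lambda_i-\lambda_d$, so that $R=\lambda_d\Delta_k$. Set
$$\mathbf M=(\mathbf K(a)\oplus\mathbf 0_{d-n})+\lambda_d\mathbf I,\qquad u=(v,0).$$
The matrix $\mathbf M$ is Stieltjes and has the required spectrum. In Theorem 1 we have $g=\lambda_du$, $\|u\|_{\mathbf M}^2=\lambda_d$ and $\mathbf L=\mathbf K(a)\oplus\lambda_d\mathbf I_{d-n}$.

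For $|S|\le k$, Lemma 2 gives $\mathbf L_{SS}\succeq(R\operatorname{diag}(v_i^2)\oplus\lambda_d\mathbf I)_{SS}\succ0$. Inverting this inequality,
$$g^\top(\mathbf L_S)^+g\le\frac{\lambda_d^2|S|}{R}=\frac{|S|}{\Delta_k}\|u\|_{\mathbf M}^2.\tag{8}$$
Theorem 1 applies with $\beta_t=|S_t|/\Delta_k$. ∎

**Proof of Proposition 4.** Take $n=k+1$. For $i\le k$, put $a_i=\lambda_i-\lambda_d$ and $a_i'=1/a_i$. Choose $v$ by applying Lemma 2 to $a'$ with block size one, and let $\mathbf K=\mathbf K(a)$. Then $\mathbf K^+=\mathbf K(a')$, so
$$(\mathbf K^+)_{jj}=v_j^2\sum_{i\le k}a_i'=\frac{v_j^2}{\lambda_dH_k}.$$

Let $h\in\mathbb R^{k+1}$ have at most $k$ nonzero entries, so that $h_j=0$ for some $j$. From $h=(v^\top h)v+\mathbf K^+\mathbf Kh$ we obtain
$$v_j^2(v^\top h)^2=(e_j^\top\mathbf K^+\mathbf Kh)^2\le(\mathbf K^+)_{jj}\,h^\top\mathbf Kh .$$
Hence $(v^\top h)^2\le h^\top\mathbf Kh/(\lambda_dH_k)$. All proper principal submatrices of $\mathbf K$ are positive definite, because $v$ has full support.

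Set $\mathbf M=(\mathbf K+\lambda_d\mathbf I)\oplus\operatorname{diag}(\lambda_{k+1},\dots,\lambda_{d-1})$ and $u=(v,0)$. Theorem 1 applies with $\beta_t=1/H_k$. ∎

**Proof of Corollary 2.** In the exponential case, $\lambda_i-\lambda_d\ge(1-\gamma)\gamma^i$ for $i<d$. So $H_k\ge(1-\gamma)^2\tau$, and Proposition 4 gives the lower bound. Lemma 1 with $\alpha=\sum_{i\ge k}\lambda_i$ gives
$$1/\sigma\le1+\frac{\tau}{1-\gamma}+d\le\frac{3\tau}{1-\gamma}.$$

In the other cases, use Theorem 2 at $k$ and Proposition 1 at $j=\lceil k/2\rceil$, for which $2j-1\le k$. Both ranges give $d/j\le2\tau$. For polynomial decay,
$$\frac{\Delta_k}{k}\ge\frac{(2k)^{-s}-(4k)^{-s}}{\lambda_d}\ge2^{-s-1}\tau,\qquad\frac{\Delta_j}{j}\le\frac{s\,2^s}{s-1}\,\tau .$$
For the sparse spectrum, $\Delta_k/k\ge\tau/2$ and $\Delta_j/j\le2\tau$. ∎

### A.3 General Stieltjes matrices

To apply Theorem 1, we need a starting vector whose matrix $\mathbf D$ is small compared with $\mathbf M$ on every block. The next lemma provides a diagonal matrix to compare it with. Its proof adapts Maz'ya's truncation method and the convexity argument behind Maurey's factorization theorem.

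**Lemma 3 (Diagonal minorant).** *Let $\mathbf M$ be Stieltjes and $\mathcal S$ hereditary. Let $g\ge0$ be nonzero, with $g^\top(\mathbf M_S)^+g\le|S|$ for all $S\in\mathcal S$. Then there is a vector $\delta\ge0$, with the same support as $g$, such that*
$$\operatorname{diag}(\delta)_{SS}\preceq\mathbf M_{SS}\quad(S\in\mathcal S),\qquad\sum_{i:\,g_i>0}\frac{g_i^2}{\delta_i}\le4d .$$

**Proof.** Call $h$ *admissible* if $h\ge0$ and its support is empty or lies in $\mathcal S$. For such $h$, the hypothesis gives
$$g^\top h\le|\operatorname{supp}h|^{1/2}\|h\|_{\mathbf M}.\tag{9}$$

*Step 1.* Let $h_1,\dots,h_m$ be admissible with $\sum_a\|h_a\|_{\mathbf M}^2\le1$, and put $z_i=(\sum_ah_a(i)^2)^{1/2}$. We claim that $g^\top z\le2\sqrt d$.

Write $h_a(i)=z_ir_{ia}$, where $r_i\in\mathbb R^m$ is a nonnegative unit vector. For $\rho\ge0$ and $t>0$, let $\chi_\rho(t)=t\log(\rho/t)$ if $t<\rho$, and $\chi_\rho(t)=0$ otherwise. With norms taken in $L^2(dt/t)$,
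$$\int_0^\infty\chi_\rho(t)\,dt=\frac{\rho^2}4,\qquad\|\chi_\rho\|^2=\frac{\rho^2}4,\qquad\|\chi_\rho-\chi_{\rho'}\|^2\le\frac{(\rho-\rho')^2}2 .$$
The last bound follows from Minkowski's inequality, since $\partial_\rho\chi_\rho(t)=(t/\rho)\mathbf 1_{t<\rho}$ has norm $1/\sqrt2$.

The vectors $F_{a,t}(i)=z_i\chi_{r_{ia}}(t)$ are admissible, because $\mathcal S$ is hereditary. By polarization,
$$\sum_a\int F_{a,t}(i)F_{a,t}(j)\frac{dt}t\ \ge\ \frac{z_iz_j}{4}\big(1-\|r_i-r_j\|^2\big)=\frac12\sum_ah_a(i)h_a(j)-\frac{z_iz_j}4,$$
with equality when $i=j$. Multiply by $\mathbf M_{ij}$, which is nonpositive for $i\ne j$, and sum:
$$\sum_a\int\|F_{a,t}\|_{\mathbf M}^2\frac{dt}t\le\frac12\sum_a\|h_a\|_{\mathbf M}^2-\frac14\|z\|_{\mathbf M}^2\le\frac12 .$$
Moreover,
$$\sum_a\int|\operatorname{supp}F_{a,t}|\,t\,dt\le\sum_{i,a}\frac{r_{ia}^2}{2}=\frac d2 .$$
By (9) and Cauchy–Schwarz,
$$\frac{g^\top z}4=\sum_a\int g^\top F_{a,t}\,dt\le\sqrt{\frac d2}\sqrt{\frac12},$$
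which proves the claim.

*Step 2.* Let $Z$ be the convex hull of the vectors $(h_i^2)_i$, over admissible $h$ with $\|h\|_{\mathbf M}\le1$. This set is compact. Let $\zeta\in Z$ maximize $\sum_ig_i\sqrt{\zeta_i}$, and call the maximum $G$. By Step 1, $0<G\le2\sqrt d$.

We have $\zeta_i>0$ whenever $g_i>0$. Otherwise, moving a fraction $\eta$ of the way toward $e_i/\mathbf M_{ii}\in Z$ would gain order $\sqrt\eta$ and lose only $O(\eta)$.

First-order optimality now gives $\sum_{g_i>0}g_ih_i^2/\sqrt{\zeta_i}\le G$ for all admissible $h$ with $\|h\|_{\mathbf M}\le1$. Put $\delta_i=g_i/(G\sqrt{\zeta_i})$ if $g_i>0$, and $\delta_i=0$ otherwise. Then $\sum_i\delta_ih_i^2\le\|h\|_{\mathbf M}^2$ for all admissible $h$. This extends to signed $h$ supported on a block in $\mathcal S$, because taking absolute values does not increase $\|h\|_{\mathbf M}$. Finally, $\sum_{g_i>0}g_i^2/\delta_i=G^2\le4d$. ∎

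**Proof of Theorem 3.** *A nonnegative certificate.* For a probability vector $q$ on $\mathcal S$, put
$$\mathbf A(q)=\sum_S\frac{q_S}{|S|}(\mathbf M_S)^+,\qquad\vartheta(q)=\lambda_{\min}\big(\mathbf M^{1/2}\mathbf A(q)\mathbf M^{1/2}\big).$$
The sampling with probabilities proportional to $q_S/|S|$ has $\sigma/\mathbb E|\hat S|=\vartheta(q)$. Hence $\vartheta(q)\le1/W$.

Each matrix $\mathbf I-(\mathbf M_S)^+\mathbf M$ is entrywise nonnegative, because its rows in $S$ have the form $[\,\mathbf 0,\ -\mathbf M_{SS}^{-1}\mathbf M_{S,S^c}]$ and its other rows are those of $\mathbf I$. Transposing and taking a convex combination with $\mathbf I$ shows that $\mathbf I-\mathbf M\mathbf A(q)\ge0$. The eigenvalues of this matrix lie in $[0,1]$, and the largest is $1-\vartheta(q)$. By Perron–Frobenius, some probability vector $g$ satisfies $\mathbf M\mathbf A(q)g=\vartheta(q)g$.

Map each $q$ to the set of all such $g$, and each $g$ to the set of $q$ maximizing $g^\top\mathbf A(q)g$. Both maps have nonempty convex values and closed graphs. Kakutani's theorem gives a joint fixed point, at which
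$$\max_{S\in\mathcal S}\frac{g^\top(\mathbf M_S)^+g}{|S|}=g^\top\mathbf A(q)g=\vartheta(q)\,g^\top\mathbf M^{-1}g\le\frac{g^\top\mathbf M^{-1}g}{W}.$$
Rescale $g$ so that $g^\top\mathbf M^{-1}g=W$. Then $g$ satisfies the hypothesis of Lemma 3. Let $\delta$ be the vector it provides.

*The starting point.* Let $\theta=2\sqrt{d/W}\in(0,1)$, and define
$$\psi_i(r)=\int_0^r\min\{g_i,\ \theta\delta_i\max(s,0)\}\,ds,\qquad\Phi(u)=2\sum_i\psi_i(u_i)-\|u\|_{\mathbf M}^2 .$$
Each $\psi_i$ is convex and continuously differentiable, vanishes at zero, and grows at most linearly. If $g_i=0$, it is identically zero. If $g_i>0$, then $\psi_i(r)\ge g_ir-g_i^2/(2\theta\delta_i)$. So $\Phi$ has a maximizer $u$, and
$$\Phi(u)\ge\Phi(\mathbf M^{-1}g)\ge W-4d/\theta=(1-\theta)W .$$

By stationarity, $\tilde g=\mathbf Mu$ has entries $\tilde g_i=\psi_i'(u_i)\in[0,g_i]$. Thus $u=\mathbf M^{-1}\tilde g\ge0$. Convexity gives $\psi_i(u_i)\le u_i\tilde g_i$, so
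$$\|u\|_{\mathbf M}^2\ge\Phi(u)\ge(1-\theta)W>0 .$$

Apply Theorem 1 to $u$ and $\tilde g$. Since $\tilde g_i\le\theta\delta_iu_i$, we have $\mathbf D\preceq\theta\operatorname{diag}(\delta)$. Hence $\mathbf L_{SS}\succeq(1-\theta)\mathbf M_{SS}\succ0$ for $S\in\mathcal S$. Using $0\le\tilde g\le g$ and $(\mathbf M_S)^+\ge0$,
$$\tilde g^\top(\mathbf L_S)^+\tilde g\le\frac{g^\top(\mathbf M_S)^+g}{1-\theta}\le\frac{|S|}{1-\theta}\le\frac{|S|}{(1-\theta)^2W}\|u\|_{\mathbf M}^2 .$$
Since $(1-\theta)^2W=(\sqrt W-2\sqrt d)^2$, the theorem follows. ∎

### A.4 Sharpness

**Proof of Proposition 2.** We use Wielandt's inequality (Horn and Johnson, 2013), applied to $\mathbf M^{-1}$. It states that for orthogonal vectors $p$ and $q$,
$$|p^\top\mathbf M^{-1}q|\le\omega\,\|p\|_{\mathbf M^{-1}}\|q\|_{\mathbf M^{-1}},\qquad\omega=\frac{\lambda_1-\lambda_d}{\lambda_1+\lambda_d}.$$
Here $\Delta_k=k(\lambda_1/\lambda_d-1)$, so $\omega=(1+2k/\Delta_k)^{-1}$.

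For $t\ge2$, the gradients $p=\mathbf Mx_t$ and $q=\mathbf Mx_{t-1}$ vanish on complementary halves, so they are orthogonal. Since $x_t$ is an $\mathbf M$-orthogonal projection of $x_{t-1}$,
$$\|x_t\|_{\mathbf M}^2=x_t^\top\mathbf Mx_{t-1}\le\omega\|x_t\|_{\mathbf M}\|x_{t-1}\|_{\mathbf M}.$$
The first step does not increase $f$, so the stated bound follows.

As $T\to\infty$, the exponent of this bound per coordinate update tends to $\frac2k\log(1+2k/\Delta_k)$. This is $(4-o(1))/\Delta_k$ as $\Delta_k\to\infty$, which settles the claim for Theorem 2.

For Theorem 3, take the matrix and the vector $u$ from the proof of Theorem 2. By (8) and $\mathbf M\succeq\mathbf L$, every sampling with values in $\mathcal S_k$ satisfies
$$\sigma(\hat S)\le\lambda_d\,\mathbb E[u^\top(\mathbf M_{\hat S})^+u]\le\mathbb E|\hat S|/\Delta_k.$$
Thus $W\ge\Delta_k$, and the same limit applies. ∎

**Proof of Proposition 3.** Put $k=d/2+1$. By the theorem of Kashin (1977), there is a subspace $V\subset\mathbb R^d$ of dimension $d/2$ on which $\|y\|_1\ge c_0\sqrt d\,\|y\|_2$, for an absolute constant $c_0\in(0,1]$. After perturbing $V$ slightly and halving $c_0$, we may assume that every nonzero vector of $V$ has at least $k$ nonzero entries. Each set $S$ of size $k$ then supports exactly one line of $V$, spanned by a unit vector $z_S$.

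Every vector $y$ of a subspace is a sum of minimal-support vectors of that subspace whose signs agree with those of $y$ (Rockafellar, 1969). For $y\in V$, this gives $y=\sum_ja_jz_{S_j}$ with
$$\sqrt d\,\|y\|_2\ge\|y\|_1=\sum_j|a_j|\,\|z_{S_j}\|_1\ge c_0\sqrt d\sum_j|a_j| .$$
Since $\|y\|_2^2=\sum_ja_jz_{S_j}^\top y$, it follows that
$$\max_{|S|=k}|z_S^\top y|\ge c_0\|y\|_2\qquad(y\in V).\tag{10}$$

Let $\boldsymbol\Pi$ be the orthogonal projection onto $V$, and set $\mathbf M=(\mathbf I-\boldsymbol\Pi)+\eta\boldsymbol\Pi$ with $\eta>0$. The matrix $\mathbf P_S=\mathbf M^{1/2}(\mathbf M_S)^+\mathbf M^{1/2}$ is the orthogonal projection onto $\mathbf M^{1/2}\mathbb R^S$. Let $\eta\to0$.

- If $|S|<k$, then $\mathbf I-\boldsymbol\Pi$ is injective on $\mathbb R^S$. So the range of $\mathbf P_S$ converges to an $|S|$-dimensional subspace of $V^\perp$.
- If $|S|=k$, then $\mathbb R^S=\operatorname{span}(z_S)\oplus\mathbb R^{S'}$ for any $S'\subset S$ of size $d/2$. So $\mathbf P_S\to\mathbf I-\boldsymbol\Pi+z_Sz_S^\top$.

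There are finitely many blocks. By these limits and (10), for sufficiently small $\eta$,
$$\operatorname{tr}(\boldsymbol\Pi\mathbf P_S)\le\frac{2|S|}k\quad(S\in\mathcal S_k),\qquad\max_{S\in\mathcal S_k}y^\top\mathbf P_Sy\ge\frac{c_0^2}2\|y\|_2^2\quad(y\in\mathbb R^d).$$

The first inequality gives $\sigma(\hat S)\,d/2\le2\,\mathbb E|\hat S|/k$ for every sampling with values in $\mathcal S_k$. Hence $W\ge kd/4\ge d^2/8$. The second, applied to $y=\mathbf M^{1/2}x_{t-1}$, shows that each greedy step multiplies $f$ by at most $1-c_0^2/2$. Since $N_T\le dT$, the claim holds with $c=c_0^2/2$. ∎
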